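# Fixed-radius concentration and optimal tails for variational empirical Bayes in high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse regression, a well-constructed posterior puts almost all of its mass within a fixed multiple $M$ of the minimax rate. The corresponding theorems for mean-field variational approximations require $M\to\infty$, because they bound the remaining mass only by $O(1/M)$. We determine the size of this mass for the variational empirical Bayes procedure of Yang and Martin (2020). In the limit it is at most $\exp(-c\sqrt M\log M)$, and at most $\exp(-cM)$ if the number of signals grows. Both bounds are attained, up to the constant $c$, on designs whose eigenvalues are bounded away from zero, so a diverging $M$ cannot be avoided in general. However, a fixed $M$ suffices whenever the largest $k$-sparse eigenvalue of the design is $o(k)$. The upper bounds need no rank or signal-strength conditions, and they allow a misspecified mean and sub-Gaussian errors.

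## 1 Introduction

Suppose that a response vector follows the linear model
$$y=X\beta^\star+\sigma\epsilon,\qquad \epsilon\sim\mathsf N_n(0,I_n),\tag{1}$$
where $X$ is a fixed $n\times p$ matrix and the support $S^\star$ of $\beta^\star$ has size $s\ll p$. Posteriors that adapt to the unknown support can be built from heavy-tailed slabs (Castillo and van der Vaart, 2012; Castillo et al., 2015; Gao et al., 2020) or from Gaussian slabs with data-driven centers (Martin et al., 2017). Under these posteriors, the squared prediction error exceeds a *fixed* multiple of the rate with vanishing probability.

Such posteriors are mixtures over very many models, so they are often replaced by the nearest product distribution (Carbonetto and Stephens, 2012; Ray and Szabó, 2022). Yang and Martin (2020) study this approximation, $q^n$, for the empirical prior of Martin et al. (2017). They assume that $X$ has rank $n$, that any $n$ columns are linearly independent, that $s=o(n)$ and $\varepsilon_n^2=s\log(p/s)<n$, and that $\lambda_{\min}(n^{-1}X_{S^\star}^\top X_{S^\star})\gtrsim s/p$. Their main theorem states that
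$$\mathsf E\,q^n\{\|X(\beta-\beta^\star)\|^2>M_n\varepsilon_n^2\}\to0\qquad\text{whenever }M_n\to\infty.\tag{2}$$

The diverging factor is a feature of the existing methods of proof. The transfer inequality of Ray and Szabó (2022) bounds the mass beyond $M\varepsilon_n^2$ by $O(1/M)$. Markov's inequality gives the same order from the risk bounds of Alquier and Ridgway (2020), Yang et al. (2020) and Zhang and Gao (2020). The recent sparse regression results of Li et al. (2026) and Huang et al. (2026) also obtain concentration from a second moment. Exponential tails are known for mean-field approximations in parametric models (Han and Yang, 2019; Yao and Yang, 2022). For spike-and-slab approximations with general designs and arbitrary signal sizes, we know of no result that improves on $O(1/M)$ or decides whether a fixed $M$ is enough.

This paper does both, for the same $q^n$. Under the assumptions above, with $1\le s\le\sqrt p$ and a large fixed $M$, the results are as follows.

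| Setting | Worst-case limit of the mass beyond $M\varepsilon_n^2$ |
|---|---|
| $s$ fixed | $\exp\{-\Theta(\sqrt M\log M)\}$ |
| $s\to\infty$ | $\exp\{-\Theta(M)\}$ |
| largest $k$-sparse eigenvalue is $o(k)$ | $0$ |

Section 2 describes the procedure and gives the upper bounds. The first two follow from a finite-sample theorem valid for every design. Section 3 gives the matching lower bounds and shows that our radius is of the right order. It also shows that (2) needs a correction when $\log(p/s)=o(\log p)$. Section 4 concludes, and four appendices contain the proofs.

## 2 High-dimensional regression

### 2.1 Empirical prior and its posterior

For the upper bounds we allow a more general model than (1):
$$y=g^\star+\sigma\epsilon,\qquad \mathsf E\,e^{u^\top\epsilon}\le e^{\|u\|^2/2}\quad\text{for all }u\in\mathbb R^n.\tag{3}$$
Here $g^\star\in\mathbb R^n$ is arbitrary, $\sigma$ is known, and the columns of $X$ satisfy $\|X_j\|^2=n$. Let $\mathcal S$ be the collection of configurations $S\subseteq\{1,\dots,p\}$ whose columns are linearly independent. Write $P_S$ for the projection onto the span of $X_S$ and $\hat\beta_S$ for the least squares estimator.

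The configuration has prior $\pi(S)\propto\binom p{|S|}^{-1}f_n(|S|)$ on $\mathcal S$. For fixed $\alpha\in(0,1)$ and $\gamma>0$, the posterior is
$$\pi^n(S,\beta_S)\propto e^{-\alpha\|y-X_S\beta_S\|^2/(2\sigma^2)}\;\mathsf N\big(\beta_S\mid\hat\beta_S,\gamma^{-1}\sigma^2(X_S^\top X_S)^{-1}\big)\;\pi(S).\tag{4}$$
We assume that, for some $a_0>0$ and all $1\le k\le\operatorname{rank}(X)$,
$$0<f_n(k)\le c_0^{-1}(k/p)^{a_0}f_n(k-1),\qquad c_0=\{8/(1-\alpha)\}^{(1+a_0)/2}.\tag{5}$$
Two choices are of interest.

* **Prior I** is $f_n(k)\propto c^{-k}p^{-ak}$, with any $a,c>0$. This is the prior of Yang and Martin (2020). It satisfies (5) with $a_0=a/2$ once $cp^{a/2}\ge c_0$, which we assume whenever it is used.
* **Prior II** has equality in (5). It is a complexity prior of the type used by Castillo and van der Vaart (2012) and Gao et al. (2020).

### 2.2 Variational approximation

Let $q^n$ minimize $\mathrm{KL}(q,\pi^n)$, or equivalently maximize the evidence lower bound, over
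$$\mathscr Q=\Big\{\bigotimes_{j=1}^p\{\phi_j\mathsf N(\mu_j,\tau_j^2)+(1-\phi_j)\delta_0\}:\ \phi_j\in[0,1],\ \mu_j\in\mathbb R,\ \tau_j^2>0\Big\}.$$
Appendix A shows that a minimizer exists. Our results hold for every minimizer.

Put $\nu=\alpha+\gamma$. The variational objective charges configuration $S$ the penalty
$$w(S)=\log\frac{\pi(\emptyset)}{\pi(S)}+\frac{|S|}2\log\frac\nu\gamma+D(S),\qquad D(S)=-\tfrac12\log\det(n^{-1}X_S^\top X_S)\ge0.\tag{6}$$
The term $D(S)$ is the familiar cost of replacing a Gaussian by a product of Gaussians; see Yang and Martin (2020) and Li et al. (2026). The oracle radius $r_0=r_0(g^\star)$ is defined by
$$r_0^2=\min_{T\in\mathcal S}\big\{\sigma^{-2}\|g^\star-P_Tg^\star\|^2+w(T)\big\}+\log(ep).\tag{7}$$
If $g^\star=X\beta^\star$ with $S^\star\in\mathcal S$ and $s\ge1$, then
$$r_0^2\lesssim\begin{cases}s\log(ep)+D(S^\star)&\text{under Prior I},\\ s\log(ep/s)+D(S^\star)&\text{under Prior II}.\end{cases}\tag{8}$$
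The eigenvalue condition behind (2) implies $D(S^\star)\lesssim s\log(ep/s)$. In that case $r_0^2\lesssim s\log(ep/s)$ for all $s$ under Prior II. The same holds under Prior I when $\log p\lesssim\log(p/s)$.

### 2.3 Concentration theory

This section has three results, proved in Appendix C. Define the largest $k$-sparse eigenvalue
$$\Lambda(k)=\max_{1\le|S|\le k}\lambda_{\max}(n^{-1}X_S^\top X_S),$$
which always lies between $1$ and $k$.

The first result is a finite-sample bound on the whole tail of the prediction error. The quantity $\bar s$ in it is an effective number of signals.

**Theorem 1.** *Assume (3) and (5). There is a constant $C=C(\alpha,\gamma,a_0)$ with the following property. Take any $X$, any $g^\star$ and any $r\ge r_0$, and set*
$$\bar s=r^2/\log(ep),\qquad G(M)=q^n\{\|X\beta-g^\star\|^2>M\sigma^2r^2\}.$$
*With probability at least $1-3e^{-r^2}$, the following hold for all $M\ge C$:*

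*(a)* $G(M)\le\exp\{-C^{-1}\sqrt M\log(M\wedge ep)\}$;

*(b)* $G(M)\le e^{-M/C}+C/\bar s$;

*(c)* $G(M)\le C\{k/\bar s+\Lambda(k)/k\}$ *for every integer* $k\ge1$.

By (8), parts (a) and (b) give the upper bounds in the first two rows of the table, and letting $M\to\infty$ in (a) recovers (2) whenever $r_0^2\lesssim\varepsilon_n^2$.

The proof uses two consequences of optimality that a bound on $\mathrm{KL}(q^n,\pi^n)$ does not capture. First, the stationarity equations force a coordinate with a very large $|\mu_j|$ to be included with overwhelming probability. Second, conditioning $q^n$ on some of its inclusion indicators gives another member of $\mathscr Q$. The objective can only increase, and its average increase equals the entropy of those indicators. Exchanging conditioning for entropy is also the idea behind correlation rounding (Jain et al., 2019), although the purpose there is different.

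The second result removes the diverging factor. It applies to sequences of designs with
$$\inf_{k\ge1}\ \limsup_{n\to\infty}\ \Lambda(k)/k=0.\tag{9}$$

**Theorem 2.** *Assume (3), (5) and (9), and let $p\to\infty$. There is a fixed $M=M(\alpha,\gamma,a_0)$ such that*
$$\sup_{g^\star\in\mathbb R^n}\mathsf E\,q^n\{\|X\beta-g^\star\|^2>M\sigma^2r_0^2(g^\star)\}\to0,\qquad n\to\infty.$$

Condition (9) asks only for an improvement on the trivial bound $\Lambda(k)\le k$, and it involves no lower bound on eigenvalues. It holds if the largest correlation between two columns tends to zero. It also holds if $n^{-1}X^\top X$ differs by $o(1)$, uniformly over entries, from a matrix of bounded operator norm. When $\log p=o(n)$, this covers typical realizations of the independent and autoregressive Gaussian designs simulated by Yang and Martin (2020).

The third result treats model size and estimation error. Let $\kappa_X(k)$ be the infimum of $\|Xb\|/\|b\|$ over non-zero vectors $b$ with at most $k$ non-zero entries.

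**Theorem 3.** *Assume (3) and use Prior I. Let $g^\star=X\beta^\star$, where $\beta^\star$ has $s$ non-zero entries, and let $r$ and $\bar s$ be as in Theorem 1. There is $C=C(\alpha,\gamma,a)$ such that, with probability at least $1-3e^{-r^2}$, for all $M\ge C$ we have $q^n(|S|>M\bar s)\le e^{-M\bar s}$ and*
$$q^n\big\{\kappa_X^2(s+C\bar s)\,\|\beta-\beta^\star\|^2>M\sigma^2r^2\big\}\le\min\Big[\exp\{-C^{-1}\sqrt M\log(M\wedge ep)\},\ C\bar s^{-1/2}\Big].$$

For these two losses, a fixed $M$ therefore suffices whenever $\bar s\to\infty$, without condition (9).

## 3 Special case: correlated designs

Throughout this section the data follow (1), and we use Prior I with arbitrary fixed $(\alpha,\gamma,a,c)$. Proofs are in Appendix D.

### 3.1 Blocks of correlated predictors

Let $n=p=sN$, where $1\le s\le N$ and $N\to\infty$. Divide the predictors into $s$ blocks of size $N$. For $\delta\in(0,1/4]$, take any square matrix $X$ with
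$$n^{-1}X_j^\top X_k=\begin{cases}1&j=k,\\1-\delta^2&j\ne k\text{ in the same block},\\\delta^2&j,k\text{ in different blocks}.\end{cases}\tag{10}$$
Then $\lambda_{\min}(n^{-1}X^\top X)\ge\delta^2$. All the assumptions behind (2) hold, and $s\log p\asymp\varepsilon_n^2$.

**Theorem 4.** *There are constants $\delta$ and $C$, depending only on $(\alpha,\gamma,a,c)$, and vectors $\beta^\star$ with $s$ non-zero entries, such that the following holds under design (10). For every fixed $M\ge1$, with probability tending to one,*
$$q^n\{\|X(\beta-\beta^\star)\|^2>M\sigma^2s\log p\}\ \ge\ \exp\big\{-C\sqrt{Ms}\,\log\big(1+\sqrt{M/s}\big)\big\}\ \ge\ e^{-CM}.$$

For fixed $s$ this matches Theorem 1(a), and for $s\to\infty$ it matches Theorem 1(b), up to the constants in the exponents. In particular, (2) fails for every bounded sequence $M_n$, and condition (9) cannot be deleted from Theorem 2. The exact posterior concentrates with a fixed $M$ in this setting (Martin et al., 2017), so the loss is caused by the approximation.

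The mechanism is simple. The data suggest one predictor from each block without identifying it. The best product distribution spreads small inclusion probabilities over many predictors, so the number included fluctuates like a Poisson variable. These fluctuations add up along the direction common to all columns.

### 3.2 A nearly collinear pair

Neither term in the Prior I radius (8) can be reduced in order.

**Theorem 5.** *Let $n=p\to\infty$, and take any sequences $2\le s\le p$ and $d>0$. There are non-singular designs and vectors $\beta^\star$ with $|S^\star|=s$ and $D(S^\star)=d$ such that*
$$\|X\beta^\star\|^2\ge C^{-1}\sigma^2(s\log p+d)\qquad\text{and}\qquad\mathsf E\,q^n(\beta=0)\to1,$$
*where $C=C(\alpha,a)$.*

Taking $d=1$, $s=\lfloor n/\log n\rfloor$ and $M_n=\sqrt{\log n}$ shows that (2) is not valid for all $s=o(n)$. Its proof in Yang and Martin (2020) uses boundedness of $\log s/\log(p/s)$, which has to be added as an assumption. Prior II needs no such restriction.

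## 4 Conclusion

The diverging factor in (2) has a real cause, namely large groups of correlated predictors. Under (9), which excludes such groups, the variational approximation concentrates at a fixed multiple of the rate. Without (9), a positive share of its mass can remain beyond every fixed multiple. In the worst case the prediction error then has a Poisson-type tail for fixed sparsity and a Gaussian-type tail for growing sparsity.

Like (2), our results concern the exact optimizer with known $\sigma$, and they do not cover the output of coordinate ascent. We have not determined the best constants in the exponents or the best speed of convergence in Theorem 2.

## Appendix A. Derivation of the optimality equations

Replacing $(y,X,\beta)$ by $(y/\sigma,X/\sqrt n,\sqrt n\beta/\sigma)$, we assume in all proofs that $\sigma=1$ and $\|X_j\|=1$. Put $L=\log(ep)$. For $q\in\mathscr Q$, let $S_j$ indicate that $j\in S$, and write
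$$g=X_S\mu_S,\qquad m_j=\phi_j\mu_j,\qquad v_j=\phi_j(1-\phi_j)\mu_j^2,\qquad H=\sum_jh(\phi_j),$$
where $h$ is the binary entropy. Independence gives $\mathsf E_q\|x-g\|^2=\|x-Xm\|^2+\sum_jv_j$ for any fixed $x$.

**The objective.** The divergence $\mathrm{KL}(q,\pi^n)$ is finite exactly when $A=\{j:\phi_j>0\}$ belongs to $\mathcal S$. We call such $q$ admissible, and set $\mu_j=0$ for $j\notin A$. Integrating out the Gaussian coordinates shows that, up to a term free of $q$,
$$\mathrm{KL}(q,\pi^n)=F(q)+\tfrac12\sum_j\phi_j\{\nu\tau_j^2-1-\log(\nu\tau_j^2)\},$$
where
$$F(q)=\mathsf E_q\big\{\tfrac\alpha2\|y-g\|^2+V\big\}-H,\qquad V=\tfrac\gamma2\|g-P_Sy\|^2+w(S).\tag{A.1}$$
We may therefore fix $\tau_j^2=1/\nu$ and minimize $F$. By Pythagoras' theorem,
$$F(q)=\mathsf E_q\big\{\tfrac\nu2\|y-g\|^2-\tfrac\gamma2\|y-P_Sy\|^2+w(S)\big\}-H.\tag{A.2}$$
From (5), together with $p^k/k!\ge\binom pk$ and $c_0>e$,
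$$w(S)\ge(1+a_0)\log\binom p{|S|}+|S|\log c_0\ge|S|.\tag{A.3}$$
In particular $V\ge0$. Under Prior I we also have $w(S)\ge(1\wedge a/2)|S|L$.

**The means.** By (A.2), $F$ is a convex quadratic in $\mu$, whose gradient vanishes exactly when
$$(1-\phi_j)\mu_j=X_j^\top(y-Xm),\qquad j\in A.\tag{A.4}$$
For any $A\in\mathcal S$ and $\phi\in[0,1]^A$, this linear system has matrix $I-\Phi+X_A^\top X_A\Phi$, where $\Phi=\operatorname{diag}(\phi)$. Expanding by columns, its determinant is $\mathsf E_q\det(X_S^\top X_S)>0$. The solution is thus continuous in $\phi$ and minimizes $F$ over $\mu$. By compactness, $F$ attains its minimum $F_{\min}$.

**The inclusion probabilities.** Now let $q=q^n$ and $j\in A$. As a function of $\phi_j\in[0,1]$, $F$ is an affine function minus $h(\phi_j)$, so $0<\phi_j<1$. Equation (A.4) says that $\mu_j=X_j^\top(y-\sum_{k\ne j}X_km_k)$. Hence
$$\mathsf E_q(\|y-g\|^2\mid S_j=0)-\mathsf E_q(\|y-g\|^2\mid S_j=1)=\mu_j^2.$$
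Put $\Delta_j=\mathsf E_q\{w(S\cup j)-w(S\setminus j)\}$. Differentiating (A.1) and (A.2) in $\phi_j$ gives, respectively,
$$\operatorname{logit}\phi_j=\tfrac\alpha2\mu_j^2-\mathsf E_q(V\mid S_j=1)+\mathsf E_q(V\mid S_j=0),\tag{A.5}$$
$$\operatorname{logit}\phi_j=\tfrac\nu2\mu_j^2-\tfrac\gamma2\mathsf E_q\|(P_{S\cup j}-P_{S\setminus j})y\|^2-\Delta_j.\tag{A.6}$$

We have $\|(P_{S\cup j}-P_{S\setminus j})y\|\ge|X_j^\top(y-P_{S\setminus j}y)|$. Also, since $X_j^\top(y-P_Sy)=0$ for $j\in S$,
$$X_j^\top(y-\mathsf E_qP_Sy)=(1-\phi_j)\,\mathsf E_qX_j^\top(y-P_{S\setminus j}y).$$
Jensen's inequality, (A.4) and (A.6) then give
$$\operatorname{logit}\phi_j\le\frac{\nu\{X_j^\top(y-Xm)\}^2-\gamma\{X_j^\top(y-\mathsf E_qP_Sy)\}^2}{2(1-\phi_j)^2}-\Delta_j.\tag{A.7}$$

Finally, we bound $\Delta_j$ from below. Adding a unit column cannot increase a Gram determinant, so $D(S\cup j)\ge D(S\setminus j)$. With $k=|S\setminus j|$, the binomial coefficients in $w$ have ratio $(p-k)/(k+1)$. For $p\ge2$, concavity gives $\log(1-k/p)\ge-k\log p/(p-1)$. By Jensen's inequality,
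$$\Delta_j\ge\log\frac p{1+\mathsf E_q|S|}-\frac{\mathsf E_q|S|\,\log p}{p-1}+\mathsf E_q\log\frac{f_n(k)}{f_n(k+1)}.\tag{A.8}$$

## Appendix B. Background theory

The following is Theorem 3.1 of Pinelis (1994), specialized to independent vectors in Euclidean space. Let $\psi(x)=e^x-1-x$.

**Proposition 1.** *If $\xi_1,\dots,\xi_p$ are independent centered random vectors, then for all $x,\lambda>0$,*
$$\mathsf P\Big(\Big\|\sum_j\xi_j\Big\|\ge x\Big)\le2\exp\Big\{-\lambda x+\sum_j\mathsf E\,\psi(\lambda\|\xi_j\|)\Big\}.$$

We also use four standard facts. If $q$ is a distribution on a finite set with entropy $H$, and $\bar\pi(S)\propto e^{U(S)}$, then
$$\mathsf E_qU+H=\log\sum_Se^{U(S)}-\mathrm{KL}(q,\bar\pi).\tag{B.1}$$
For any event $B$, the data-processing inequality gives
$$q'(B)\log\{1/q(B)\}\le\mathrm{KL}(q',q)+\log2.\tag{B.2}$$
Set $\theta=(1+\alpha)/2$ and $K=(1-\theta)^{-1/2}$. For a projection $P$ and an independent standard Gaussian vector $Z$, (3) gives
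$$\mathsf E\,e^{\theta\|P\epsilon\|^2/2}=\mathsf E\,e^{\sqrt\theta Z^\top P\epsilon}\le\mathsf E\,e^{\theta\|PZ\|^2/2}=K^{\operatorname{rank}P}.\tag{B.3}$$
Lastly, since $z\log(e/z)\le1$ for $z>0$,
$$h(x)=h(1-x)\le x\log(e/x)\le x\log p+1/p.\tag{B.4}$$

## Appendix C. Proofs from Section 2.3

Constants denoted by $C$ depend only on $(\alpha,\gamma,a_0)$ and may change from line to line. Numbered constants are fixed and at least $1$.

The first lemma is a PAC-Bayesian inequality of the kind used by Alquier and Ridgway (2020) and Huang et al. (2026). We need it simultaneously for all admissible $q$.

**Lemma 1.** *There is an event $\Omega$ of probability at least $1-3e^{-r^2}$ on which $\max_j|X_j^\top\epsilon|\le2r$ and every admissible $q$ satisfies*
$$\mathsf E_q\{\|g-g^\star\|^2+V\}\le C_1\{r^2+F(q)-F_{\min}\}.$$

*Proof.* Let $T$ attain the minimum in (7), and put $g^\circ=P_Tg^\star$. Comparison with the member of $\mathscr Q$ that has configuration $T$ and mean $\hat\beta_T$ gives $F_{\min}\le\frac\alpha2\|y-g^\circ\|^2+w(T)$. Define
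$$\Sigma=\sum_{S\in\mathcal S}\exp\Big\{\frac\theta2\|P_{S\cup T}\epsilon\|^2-\frac{w(S)}{1+a_0}\Big\}.$$
Since $c_0^{1/(1+a_0)}=2K$, (A.3) and (B.3) give $\mathsf E\Sigma\le2K^{|T|}\le2e^{r^2}$. So $\log\Sigma\le2r^2$ except with probability $2e^{-r^2}$. Also $\mathsf P(\max_j|X_j^\top\epsilon|>2r)\le2pe^{-2r^2}\le e^{-r^2}$. Let $\Omega$ be the event on which both bounds hold.

The vector $g-g^\circ$ lies in the span of $X_{S\cup T}$. Therefore
$$\|y-g\|^2-\|y-g^\circ\|^2\ge\|g-g^\star\|^2-\|g^\circ-g^\star\|^2-\tfrac\alpha\theta\|g-g^\circ\|^2-\tfrac\theta\alpha\|P_{S\cup T}\epsilon\|^2.$$
Because $\alpha<\theta$ and $\|g^\circ-g^\star\|\le r$, the first three terms on the right sum to at least $C^{-1}\|g-g^\star\|^2-Cr^2$. Substituting in (A.1) and applying (B.1),
$$F(q)-F_{\min}\ge\mathsf E_q\Big\{C^{-1}\|g-g^\star\|^2+\frac\gamma2\|g-P_Sy\|^2+\frac{a_0\,w(S)}{1+a_0}\Big\}-\log\Sigma-Cr^2.\qquad\square$$

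From now on we work on $\Omega$ and write $q=q^n$. Lemma 1 and (A.3) give
$$\|Xm-g^\star\|^2+\sum_jv_j+\mathsf E_qV\le C_1r^2,\qquad\sum_j\phi_j\le\mathsf E_qw(S)\le C_1r^2.\tag{C.1}$$

**Lemma 2.** *There is a constant $B\ge16/\alpha$ such that $|\mu_j|>Br$ implies $1-\phi_j\le e^{-\alpha\mu_j^2/4}$.*

*Proof.* If $\phi_j\le1/2$, then (A.4) and (C.1) give $|\mu_j|\le2(\sqrt{C_1}+2)r$, which is at most $Br$ for large $B$. If $\phi_j>1/2$, then $\mathsf E_q(V\mid S_j=1)\le2C_1r^2$, because $V\ge0$. So (A.5) gives $\operatorname{logit}\phi_j\ge\alpha\mu_j^2/2-2C_1r^2$. This is at least $\alpha\mu_j^2/4$ when $|\mu_j|>Br$ and $B^2\ge8C_1/\alpha$. $\square$

**Lemma 3.** *Let $J\subseteq\{1,\dots,p\}$, and put $S_J=(S_j)_{j\in J}$ and $H_J=\sum_{j\in J}h(\phi_j)$. Then $W=F\{q(\cdot\mid S_J)\}-F_{\min}$ is non-negative and $\mathsf E_qW=H_J$. Moreover, for $x\ge2C_1r^2$,*
$$q\{\|\mathsf E_q(g\mid S_J)-g^\star\|^2>x\}\le2C_1H_J/x.$$

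*Proof.* The conditional law is obtained by replacing $\phi_j$ with $S_j$ for $j\in J$. It is an admissible member of $\mathscr Q$, so $W\ge0$. Averaging (A.1) over $S_J$ restores the expectation term and removes $H_J$ from the entropy, so $\mathsf E_qW=H_J$. Lemma 1 and Jensen's inequality give $\|\mathsf E_q(g\mid S_J)-g^\star\|^2\le C_1(r^2+W)$. Now apply Markov's inequality to $W$. $\square$

### Proof of Theorem 1

*Part (a).* Under $q$ we may write
$$\beta_j-m_j=\mu_j(S_j-\phi_j)+\nu^{-1/2}S_jZ_j,$$
with independent standard Gaussian $Z_j$. For $x\ge0$, the function $\psi$ is increasing and convex, and $\psi(x)\le x^2e^x/2$. Hence
$$\mathsf E_q\psi(\lambda|\beta_j-m_j|)\le\lambda^2v_je^{2\lambda|\mu_j|}+C\lambda^2\phi_je^{C\lambda^2}.\tag{C.2}$$
Take $\lambda=u/r$ with $0<u\le L$. Since $L\le r^2$, we have $\lambda\le r$ and $\lambda^2\le u$.

If $|\mu_j|\le Br$, then $e^{2\lambda|\mu_j|}\le e^{2Bu}$. If $|\mu_j|>Br$, then $2\lambda|\mu_j|\le\alpha\mu_j^2/8$, and Lemma 2 gives
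$$v_je^{2\lambda|\mu_j|}\le\phi_j\mu_j^2e^{-\alpha\mu_j^2/8}\le8\phi_j/\alpha.$$
By (C.1), the sum of (C.2) over $j$ is therefore at most $C_2e^{C_2u}$.

For $M\ge4C_1$, the event defining $G(M)$ implies $\|X(\beta-m)\|\ge\sqrt Mr/2$. Apply Proposition 1 to the vectors $X_j(\beta_j-m_j)$, with $u=\log(M\wedge ep)/(4C_2)$. This gives
$$G(M)\le2\exp\Big\{-\frac{\sqrt M\log(M\wedge ep)}{8C_2}+C_2M^{1/4}\Big\},$$
which proves (a) for all sufficiently large $M$.

*A decomposition.* For real $k\ge1$, let $J=\{j:\mu_j^2>r^2/k\}$. By (C.1), $\sum_{j\in J}\min(\phi_j,1-\phi_j)\le2C_1k$. So (B.4) gives $H_J\le CkL$. Define the independent centered variables
$$\zeta_j=1\{j\notin J\}\,\mu_j(S_j-\phi_j)+\nu^{-1/2}S_jZ_j.$$
Then $X\beta=\mathsf E_q(g\mid S_J)+X\zeta$. For $M\ge8C_1$, Lemma 3 yields
$$G(M)\le\frac{Ck}{M\bar s}+q\{\|X\zeta\|>\sqrt Mr/2\}.\tag{C.3}$$

*Part (b).* If $M>r^2$, then (C.1) and Markov's inequality give $G(M)\le C/M\le C/\bar s$. Otherwise take $k=M$ and $\lambda=\eta\sqrt M/r$, with $0<\eta\le1$. Then $\lambda\le1$, and $\lambda|\mu_j|\le1$ for $j\notin J$.

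Inequality (C.2) holds for $\zeta_j$, with its first term omitted when $j\in J$. Hence $\sum_j\mathsf E_q\psi(\lambda|\zeta_j|)\le C_3\eta^2M$. Proposition 1 with $\eta=1/(4C_3)$ bounds the last term of (C.3) by $2e^{-M/(16C_3)}$. This proves (b).

*Part (c).* The claim is trivial if $k>\bar s$, so let $k\le\bar s\le r^2$. With $t_j=\mathsf E_q\zeta_j^2$, we have
$$\sum_jt_j\le Cr^2,\qquad t_j\le Cr^2/k,\qquad\mathsf E_q\zeta_j^4\le Ct_jr^2/k.\tag{C.4}$$
Independence gives $\mathsf E_q\|X\zeta\|^2=\sum_jt_j$ and
$$\operatorname{Var}_q\|X\zeta\|^2=\sum_j\operatorname{Var}_q(\zeta_j^2)+2\sum_{i\ne j}t_it_j(X_i^\top X_j)^2.$$
Fix $i$. The $k\wedge p$ largest of the numbers $(X_i^\top X_j)^2$ sum to at most $\Lambda(k)$, so any remaining ones are at most $\Lambda(k)/k$. By (C.4), $\sum_jt_j(X_i^\top X_j)^2\le Cr^2\Lambda(k)/k$. Since $\Lambda(k)\ge1$, the variance is at most $Cr^4\Lambda(k)/k$. Chebyshev's inequality and (C.3) prove (c). $\square$

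### Proof of Theorem 2

Take any sequence of mean vectors and set $r=r_0$. Then $\mathsf P(\Omega^c)\le3/(ep)\to0$. Passing to subsequences, we may assume that $\bar s$ either diverges or is bounded. If it diverges, Theorem 1(c) and (9) give the result.

Suppose that $\bar s$ is bounded, so $r^2=O(L)$. We will show that $H=O(1)$ with probability tending to one. All the $O(\cdot)$ bounds below have non-random constants.

For $|S|\le\sqrt p$, (A.3) gives $w(S)\ge\frac12|S|\log p$. By (C.1) and independence, $\mathsf E_q|S|^2=O(L^2)$. Hence
$$\mathsf E_q|S|\le\frac{2\,\mathsf E_qw(S)}{\log p}+\frac{\mathsf E_q|S|^2}{\sqrt p}=O(1).$$
Then (A.8), (5) and Jensen's inequality give $\Delta_j\ge(1+a_0)\log p-O(1)$, uniformly in $j\in A$.

Put $u_1=g^\star-Xm$ and $u_2=g^\star-\mathsf E_qP_Sy$. By (C.1) and the definition of $V$, both have squared norm $O(L)$. Fix $\eta\in(0,1)$ so small that
$$\alpha+2\nu\eta\le\theta(1-\eta)^2,\qquad3\nu\eta\le a_0(1-\eta)^2.$$
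Define
$$J_0=\big\{j:\ \phi_j>\eta\ \text{ or }\ |X_j^\top u_1|\vee|X_j^\top u_2|>\eta\sqrt L\big\}.$$
At most $\mathsf E_q|S|/\eta$ indices have $\phi_j>\eta$. If $k$ indices have $|X_j^\top u_i|>\eta\sqrt L$, then $k\eta^2L<\Lambda(k)\|u_i\|^2$. By (9), this is impossible for a suitable fixed $k$ and all large $n$. So $|J_0|=O(1)$.

Let $z_j=X_j^\top\epsilon$. For $j\in A\setminus J_0$, the numerator in (A.7) is at most
$$\alpha z_j^2+4\nu\eta\sqrt L\,|z_j|+\nu\eta^2L\le(\alpha+2\nu\eta)z_j^2+3\nu\eta L.$$
It follows that $\phi_j\le O(p^{-1-a_0/2})\,e^{\theta z_j^2/2}$. By (B.3) and Markov's inequality, $\sum_je^{\theta z_j^2/2}\le p^{1+a_0/4}$ with probability tending to one. On that event $\sum_{j\notin J_0}\phi_j=O(p^{-a_0/4})$, and (B.4) gives
$$H\le|J_0|\log2+O(p^{-a_0/4}\log p)+1=O(1).$$

Lemma 3 with $J=\{1,\dots,p\}$ now gives $q(\|g-g^\star\|^2>2C_1r^2)\le H/r^2\to0$. Also $\mathsf E_q\|X\beta-g\|^2=\mathsf E_q|S|/\nu=o(r^2)$. So $G(8C_1)\to0$ in probability, and hence in expectation. $\square$

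### Proof of Theorem 3

Under Prior I, (C.1) gives $\mathsf E_q|S|\le C\bar s$. The first claim follows from Chernoff's bound $q(|S|>x)\le(e\,\mathsf E_q|S|/x)^x$.

For the second claim we use the product structure to pass from prediction error to estimation error, as do Huang et al. (2026). Let $q'$ be admissible, with mean $m'$ and $F(q')\le F_{\min}+r^2$. Regard $\mu_S$ as a $p$-vector padded with zeros. Independence gives $\mathsf E_{q'}\|\mu_S-m'\|^2\le\mathsf E_{q'}\|g-g^\star\|^2$. By Lemma 1, some configuration $S$ therefore satisfies
$$\|g-g^\star\|^2+\|\mu_S-m'\|^2+w(S)\le4C_1r^2.$$
This configuration has $|S|\le C\bar s$. Since $\kappa:=\kappa_X(s+C\bar s)\le1$, we get
$$\kappa\|m'-\beta^\star\|\le\|m'-\mu_S\|+\|g-g^\star\|\le Cr.\tag{C.5}$$

Apply (C.5) to $q$ itself, and repeat the proof of Theorem 1(a) with coordinate vectors in place of the $X_j$. This gives the first bound in the minimum.

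For the other bound, take $k=\sqrt{\bar s}$ in the decomposition above, so that $\beta=\mathsf E_q(\beta\mid S_J)+\zeta$. By Lemma 3, (C.5) applies to $q(\cdot\mid S_J)$ except with $q$-probability $H_J/r^2\le Ck/\bar s$. By (C.4), $\|\zeta\|^2$ has mean at most $Cr^2$ and variance at most $Cr^4/k$. Chebyshev's inequality completes the proof. $\square$

## Appendix D. Proofs from Section 3

### Proof of Theorem 4

The function $F-\frac\alpha2\|y\|^2$ depends on the data only through $X^\top X$ and $X^\top y$. We may therefore compute with any Gaussian linear model having Gram matrix (10). Take orthonormal vectors $e_0,e_1,\dots,e_s,e_1',\dots,e_p'$ in $\mathbb R^{1+s+p}$. For $j$ in block $i$, set
$$X_j=\delta e_0+\sqrt\rho\,e_i+\delta e_j',\qquad\rho=1-2\delta^2.$$
Let $\ell=\log N$, so that $\ell\le\log p\le2\ell$. Put $\eta=(1-\alpha)/4$, and define $b>0$ by
$$\tfrac\alpha2b^2=a\log p+\eta\ell.$$
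Let $\beta^\star$ equal $(-1)^ib$ at the first index of block $i$, and zero elsewhere. The coordinates of $y$ are
$$y_0=\delta b\sum_i(-1)^i+\epsilon_0,\qquad y_i=(-1)^i\sqrt\rho\,b+\epsilon_i,\qquad y_j'=\delta\beta_j^\star+\epsilon_j'.$$
Since $\mathsf E(\epsilon_j'^2-2\ell)_+\le2/N$, Markov's inequality gives
$$\sum_{i=0}^s\epsilon_i^2+\sum_{j\in S^\star}\epsilon_j'^2+\frac1N\sum_j\epsilon_j'^2+\sum_j(\epsilon_j'^2-2\ell)_+=O_P(s).\tag{D.1}$$
We have $D(S)\le|S|\log(1/\delta)$, so $r_0^2=O(s\ell)$. We work on $\Omega$ with $r=r_0$, where $\mathsf E_{q^n}|S|=O(s)$ and $\mathsf E_{q^n}|S|^2=O(s^2)$. In Steps 1 and 2, the constants $C$ and $C_4$ do not depend on $\delta$, although the order terms may.

*Step 1: an upper bound on $F_{\min}$.* Consider $q$ with $\phi_j=\delta/N$ and $\mu_j=(-1)^ib$ throughout block $i$. It is admissible because $X$ has full column rank. Direct calculation gives
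$$g^{\star\top}Xm\ge\rho s\delta b^2,\qquad\|Xm\|^2\le s\delta^2b^2,\qquad\sum_jv_j\le s\delta b^2,\qquad\epsilon^\top Xm=o_P(s\ell).$$
Hence
$$\mathsf E_q\|y-g\|^2-\|y\|^2\le-s\delta b^2+2s\delta^2b^2+o_P(s\ell).$$

Let $k_i$ be the number of indices of $S$ in block $i$. The span of $X_S$ is contained in the span of $e_0$, the $e_i$ with $k_i\ge1$, and the $e_j'$ with $j\in S$. Therefore
$$\|g-P_Sy\|^2\le\Big\{y_0-\delta b\sum_i(-1)^ik_i\Big\}^2+\sum_{i:k_i\ge1}\{(-1)^i\sqrt\rho\,b(1-k_i)+\epsilon_i\}^2+\sum_{j\in S}(y_j'-\delta\mu_j)^2.$$
We have $\mathsf E_q\{\sum_i(-1)^ik_i\}^2\le\delta^2+s\delta$ and $\mathsf E_q[(k_i-1)^2;k_i\ge1]\le\mathsf E_qk_i(k_i-1)\le\delta^2$. With (D.1), these give
$$\mathsf E_q\|g-P_Sy\|^2\le C\delta^2s\ell+O_P(s).$$

Next, $\log\binom pk\le k\log(ep/k)$, and this bound is concave in $k$. Since $\mathsf E_q|S|=s\delta$ and $H\ge s\delta\log(N/\delta)$, we get $\mathsf E_qw(S)-H\le s\delta a\log p+O(s)$. Combining the three bounds in (A.1),
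$$F_{\min}-\tfrac\alpha2\|y\|^2\le-\eta\delta s\ell+C_4\delta^2s\ell+o_P(s\ell).\tag{D.2}$$

*Step 2: a lower bound on $F_{\min}$.* From now on $q=q^n$. The same inclusion of spans and (D.1) give, uniformly in $S$,
$$\|P_Sy\|^2\le y_0^2+\sum_{i:k_i\ge1}y_i^2+\sum_{j\in S}y_j'^2\le(b^2+2\ell)|S|+C\delta^2s\ell+o_P(s\ell).$$
Also $\log\binom pk\ge k\log(p/k)\ge k\ell-k^2/s$, so $\mathsf E_qw(S)\ge(\ell+a\log p)\mathsf E_q|S|-O(s)$. We use these in (A.1), along with $\|y-g\|^2\ge\|y\|^2-\|P_Sy\|^2$, (B.4) and $1-\alpha-\eta=3\eta$. After enlarging $C_4$ if necessary,
$$F_{\min}-\tfrac\alpha2\|y\|^2\ge\sum_j\phi_j\{3\eta\ell-\log(e/\phi_j)\}-C_4\delta^2s\ell-o_P(s\ell).\tag{D.3}$$

*Step 3: many small inclusion probabilities.* Fix $\delta=\min\{1/4,\eta/(4C_4)\}$ and $c_1=\eta\delta/4$. By (D.2) and (D.3), with probability tending to one,
$$\sum_j\phi_j\{\log(e/\phi_j)-3\eta\ell\}\ge c_1s\ell.$$
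For large $N$, the terms with $\phi_j>N^{-\eta}$ are negative. Those with $\phi_j<c_1/(4N)$ total at most $c_1s\ell/2$, because $x\log(e/x)$ is increasing on $(0,1]$. Each remaining term is at most $2\ell\phi_j$. So the set
$$I_0=\{j:c_1/(4N)\le\phi_j\le N^{-\eta}\}$$
satisfies $\sum_{j\in I_0}\phi_j\ge c_1s/4$.

By (A.8), $\Delta_j\ge\ell+a\log p-O(1)$. For $j\in I_0$, (A.6) then gives $\frac\nu2\mu_j^2\ge\log\phi_j+\Delta_j\ge a\log p-O(1)$. Thus $\mu_j^2\ge(a/\nu)\log p$ on $I_0$ for large $N$.

Put $c_2=c_1/8$. Choosing the sign that carries more mass and then discarding indices, we obtain $I\subseteq I_0$ on which all $\mu_j$ have the same sign and
$$c_2s\le\sum_{j\in I}\phi_j\le2c_2s.$$

*Step 4: a change of measure.* Let $x=\sqrt{Ms\log p}$ and
$$Y=e_0^\top(g-g^\star)=\delta\sum_j(\mu_jS_j-\beta_j^\star).$$
We bound $q(|Y|>x)$ from below, and may assume that it is at most $1/2$.

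Put $\omega=C_5\sqrt{M/s}$, with $C_5\ge1$ to be chosen. Draw $S$ from $q$, and add each $j\in I\setminus S$ independently with probability $\omega\phi_j$. This is possible for large $N$, since $\omega$ is bounded. The resulting law $q'$ is a product, with $\phi_j'=\phi_j+\omega\phi_j(1-\phi_j)$ on $I$.

The number of added indices is a sum of independent Bernoulli variables with mean at least $C_5c_2\sqrt{Ms}/2$. If $C_5c_2\ge32$, Chebyshev's inequality shows that it is at least $C_5c_2\sqrt{Ms}/4$ with probability at least $3/4$. Each addition moves $Y$ in the same direction by at least $\delta\sqrt{(a/\nu)\log p}$. For a large enough constant $C_5$, the total movement then exceeds $2x$. Consequently $q'(|Y|>x)\ge1/4$.

Bounding the divergence by its symmetrized version,
$$\mathrm{KL}(q',q)\le\sum_{j\in I}(\phi_j'-\phi_j)(\operatorname{logit}\phi_j'-\operatorname{logit}\phi_j)\le\sum_{j\in I}\omega\phi_j\{\log(1+\omega)-\log(1-\omega\phi_j)\}.$$
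For large $N$ we have $-\log(1-\omega\phi_j)\le\log(1+\omega)$ on $I$. Hence
$$\mathrm{KL}(q',q)\le4c_2s\,\omega\log(1+\omega)\le4c_2C_5^2\sqrt{Ms}\,\log\big(1+\sqrt{M/s}\big).$$
By (B.2), $q(|Y|>x)\ge\frac1{16}e^{-4\mathrm{KL}(q',q)}$.

Given $S$, the variable $e_0^\top X(\beta-\beta^\star)$ is symmetric about $Y$. So $q\{\|X(\beta-\beta^\star)\|>x\}\ge\frac12q(|Y|>x)$. Finally,
$$\log2\le\sqrt{Ms}\,\log\big(1+\sqrt{M/s}\big)\le M.$$
The left inequality lets us absorb the numerical factors into $C$, and the right one gives the last bound in the theorem. $\square$

### Proof of Theorem 5

Let $e_1,\dots,e_p$ be the standard basis and put $\delta=e^{-d}$. Take $X_2=\sqrt{1-\delta^2}\,e_1+\delta e_2$, and $X_j=e_j$ for $j\ne2$. For a small constant $\eta>0$, set
$$g^\star=\sqrt{\eta(d+\log p)}\,e_2+\sqrt{\eta\log p}\,\sum_{j=3}^se_j.$$
Then $S^\star=\{1,\dots,s\}$, $D(S^\star)=d$ and $\|g^\star\|^2\ge\eta(s\log p+d)/2$.

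If $S$ contains both $1$ and $2$, then $D(S)=d$. Otherwise $\|P_Se_2\|^2\le\delta^2\,1\{2\in S\}$, and $\delta^2d\le1$. In both cases, for $p\ge3$,
$$\|P_Sg^\star\|^2\le\eta\{D(S)+2|S|\log p\}.$$
Since $\alpha<\theta$, a sufficiently small $\eta=\eta(\alpha,a)$ gives
$$\tfrac\alpha2\|P_Sy\|^2\le\tfrac\theta2\|P_S\epsilon\|^2+D(S)+\tfrac a2|S|\log p.$$

Put $U(S)=\frac\alpha2\|P_Sy\|^2-w(S)$ and $\Sigma'=\sum_{S\ne\emptyset}e^{U(S)}$. By (B.3),
$$\mathsf E\Sigma'\le\sum_{k\ge1}(Kc^{-1}p^{-a/2})^k\to0.$$
Let $\bar\pi(S)\propto e^{U(S)}$, so that $\bar\pi(\emptyset)=1/(1+\Sigma')$. Let $q_S^n$ be the law of the configuration under $q^n$. Comparing with the point mass at zero, and using (A.1) and (B.1),
$$0\ge F_{\min}-\tfrac\alpha2\|y\|^2\ge-\mathsf E_{q^n}U-H=\mathrm{KL}(q^n_S,\bar\pi)-\log(1+\Sigma').$$
Pinsker's inequality gives $q^n(S=\emptyset)\to1$ in probability, and hence in expectation. $\square$
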